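# On Exact Optima for Nearby Budgets and Undominated Approximations of Trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An approximate Pareto curve can always be chosen from the true Pareto curve, but the standard approximation schemes may return dominated solutions, and Pareto optimality is NP-hard to test. We show that dominated solutions can be avoided for any fixed number of nonnegative linear costs, when the feasible solutions are generated by a dynamic program (a (min,+) circuit) of polynomial size. Shortest path is the main example.

This follows from a result on exact optimization. Given a fixed number of budgets that some solution meets, we can raise each by a factor of at most 1+ε and solve the resulting constrained problem *exactly*. The algorithm is deterministic, runs in time polynomial in the input and 1/ε, and changes no other number of the instance. In particular, KNAPSACK can be solved exactly in such time for some capacity between B and (1+ε)B. We apply the result to the web access problem of Papadimitriou and Yannakakis, and show that their general conditions for approximability do not suffice for it unless P = NP.

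## 1. Introduction

A broker sells access to n web sites, each with its own price, delay and quality. Her customers weigh these criteria differently, so she prints a short menu of bundles, such that every possible bundle is matched within 1% by one on the menu. A competitor then exhibits a bundle that is cheaper, faster and better than one of hers. Could she have computed a menu for which this never happens?

Such a menu exists. Papadimitriou and Yannakakis [PY] prove that there is a succinct ε-approximate Pareto curve by selecting points *of the Pareto curve*. Their general algorithm, however, collects the answers of a gap routine, and these need not lie on the curve. Replacing an answer by a Pareto-optimal solution that dominates it is NP-hard, already for paths with two costs. We ask whether the object in their existence proof can be constructed efficiently.

Earlier methods give one half or the other of what is wanted. Minimizing positive weighted sums of k costs gives Pareto-optimal solutions, but these approximate the curve only within a factor of k, and this is tight [GR+, BR+]. The schemes descending from Hansen's [Han] achieve 1+ε. They can be made exact in one objective [TZ, HB+] or, for two objectives, nearly smallest [DY], but they do not guarantee undominated output. Bazgan et al. [BH+] study which members of a smallest approximate curve are necessarily undominated.

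Exact optima are available if the weights themselves may change, either at random, as in smoothed analysis [BV], or at the algorithm's choice, as in certified algorithms [MM]. The optimum is then that of a different Pareto curve.

We answer the question for problems solved by dynamic programming, through a stronger statement. Given any fixed number of budgets that can be met, we find budgets larger by a factor of at most 1+ε, together with the *exact* constrained optimum for them (Theorem 2). Ordinary rounding finds a solution that overspends slightly and is as good as any solution within the *original* budgets. Ours is as good as any solution within the budgets it *actually uses*. We know of no earlier result of this kind, even for KNAPSACK. The new budgets must be left to the algorithm, since the problem is NP-hard for prescribed ones.

It follows that, for any fixed number of costs, there is a deterministic FPTAS whose output lies on the Pareto curve and is also exact in one objective (Corollary 3). The broker's problem is solved in the same way (Theorem 5). Some structure is necessary: a pseudopolynomial exact version, which yields an FPTAS in [PY], is not enough (Theorem 4). Our method does not cover spanning trees or matchings, and its polynomials have large degree.

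The algorithm (Theorem 1) examines the lower boundary of the set of solutions under increasing magnification. If the boundary has a valley, one dimension can be eliminated. Otherwise it is nearly concave, and we magnify a part of it. The danger is that the table of the dynamic program grows at each magnification. However, two solutions that share a subproblem can exchange their answers to it, and concavity restricts where the resulting solutions can lie. Different parts of a concave boundary therefore use disjoint parts of the table, and some part uses little more than its share.

## 2. Dynamic Programs and Pareto Curves

A *program* is an acyclic circuit with an output gate, as in [JS]. It has three kinds of gates.

- An *input* has one solution, itself.
- A solution of a *choice* gate is a solution of one of its children.
- A solution of a *sum* gate is a pair of solutions, one for each of its two children.

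A solution of the program is a solution of its output gate, so it is a tree whose nodes are labeled by gates. The inputs carry weights, written in binary, and the weight of a solution is the sum over its leaves. We are given a bound n on the number of leaves of a solution. The *size* of the program is n plus the length of its description.

Subsets of a set of items are generated by a sum of binary choices. The Bellman–Ford recurrence generates the walks of bounded length between two nodes, and with nonnegative costs a walk can be shortened to a path at no loss.

Suppose that each input e has a *position* p(e) ∈ ℚ^d and a *height* h(e) ∈ ℚ. Call a solution *lowest* if no solution with exactly the same position has smaller height.

**Theorem 1** *Fix d. Suppose we are given a program, a solution x₀, and an integer R ≥ 1 such that ‖p(e)‖∞ ≤ R for all inputs e and h(y) ≥ h(x₀) − R for all solutions y. Then a lowest solution x with*

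$$\|p(x)-p(x_0)\|_\infty\le 1,\qquad h(x)\le h(x_0)+1$$

*can be found deterministically in time polynomial in R and the size of the program.*

The proof occupies Section 3. We first draw its consequences. Throughout, 0 < ε ≤ 1.

**Theorem 2** *Fix d. Suppose we are given a program with nonnegative integer costs p₁,…,p_d, an integer objective h of arbitrary sign, and integer budgets B₁,…,B_d ≥ 0. In deterministic time polynomial in the input size and 1/ε, we can either report correctly that no solution meets the budgets, or find integers tᵢ ∈ [Bᵢ, (1+ε)Bᵢ] and a solution that minimizes h subject to pᵢ ≤ tᵢ for all i.*

**Proof:** Delete every input with pᵢ(e) > 2Bᵢ for some i, and ignore the coordinates with Bᵢ = 0. Round each pᵢ(e) down to a multiple of εBᵢ/2n, and search by dynamic programming for a solution whose rounded costs meet the budgets. If there is none, no solution meets them. Otherwise we have a solution with pᵢ ≤ Bᵢ + bᵢ, where bᵢ = ⌊εBᵢ/2⌋.

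Now add *slack* to the program. For each i and each 2^j ≤ 2Bᵢ, allow an optional input of height zero that adds 2^j to pᵢ. Pad the solution just found to a solution x₀ with pᵢ(x₀) = Bᵢ + bᵢ. Divide coordinate i by bᵢ + 1/2, and scale h so that the heights of all solutions differ by at most 1.

Theorem 1 applies with R = O(1/ε). It returns a lowest solution whose unscaled position t is integral and satisfies Bᵢ ≤ tᵢ ≤ Bᵢ + 2bᵢ. Every original solution with p ≤ t can be padded to position t. Hence the returned solution, without its slack, is optimal for t. □

This covers KNAPSACK with a fixed number of constraints (take h to be the negated profit), and SHORTEST PATH with a fixed number of resource constraints.

**Corollary 3** *Fix k, and consider a program with nonnegative integer costs f₁,…,f_k to be minimized, for example k-objective SHORTEST PATH. In deterministic time polynomial in its size and 1/ε, we can construct a set of Pareto-optimal solutions such that, for every solution y, some x in the set has f_k(x) ≤ f_k(y) and fᵢ(x) ≤ (1+ε)fᵢ(y) for all i < k.*

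**Proof:** Let pᵢ = fᵢ for i < k, and let h = Nf_k + Σ_{i<k} fᵢ, where N exceeds every value of the last sum. A solution that minimizes h under some budgets also minimizes f_k under them, and it is Pareto-optimal.

Apply Theorem 2 with ε/3 to every budget vector whose entries are 0 or of the form ⌊(1+ε/3)^j⌋ ≤ 2N. For each y, one of these vectors has fᵢ(y) ≤ Bᵢ ≤ (1+ε/3)fᵢ(y) for all i < k. The solution returned for it is the required x. □

Next we show that the hypothesis of [PY, Theorem 4] cannot replace the program.

**Theorem 4** *There is a linear discrete minimization problem, polynomially solvable for one nonnegative objective and with a pseudopolynomial exact version, for which it is NP-hard to construct a 1/2-approximate Pareto curve for two objectives from Pareto-optimal solutions.*

**Proof:** An instance consists of positive integers a₁,…,aₙ and b ≤ Σaᵢ. The feasible vectors (z₁,z₂,y) are (2,0,**0**), (0,2,**0**), and all (1,1,y) with y ∈ {0,1}ⁿ and a·y ≥ b. One of the first two is optimal for any nonnegative objective. The exact version is solved by tabulating the largest a·y for each value of the objective.

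Take fᵢ = Azᵢ + a·y for i = 1,2, where A = 4Σaᵢ. Solutions of the third kind have both costs at most 5A/4, so they are approximated only by solutions of that kind. Such a solution is Pareto-optimal only if it minimizes a·y subject to a·y ≥ b. This decides SUBSET SUM. □

## 3. Finding a Lowest Solution

We prove Theorem 1 by induction on d. For d = 0, minimize h. Now let d ≥ 1. All constants, including those in O(·), depend only on d. Since d is fixed, convex hulls and volumes of Boolean combinations of halfspaces can be computed in polynomial time.

Choose an integer T ≥ 1, polynomial in the size, such that distinct heights of solutions differ by more than 3·2^{−T}. With c₀ a sufficiently large integer constant, put

$$\beta=(c_0T)^{-2},\quad \theta=\beta^5,\quad \eta=\beta^{50},\quad \rho=\beta^{52},\quad \delta=\rho^3 .$$

We use inequalities such as O(β^{a+1}) ≤ β^a without comment.

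### 3.1. Frames and Tables

For a full-dimensional polytope K ⊂ ℝ^d we can compute a point o and a parallelepiped P = −P with

$$o+P\subseteq K\subseteq o+cP,$$

where c is an integer constant. (Start from a largest simplex on the vertices of K.) The *norm of K* has unit ball P. The *coordinates of K* are those in which o = 0 and P = [−1,1]^d.

Write K[a] for K shrunk about o by the factor 1 − aβ. Then K[a+1] + βP ⊆ K[a]. Put M = 32c + 5.

A *frame* consists of such a K, an affine function ℓ, and a scale V > 0. It defines a relative height

$$H(x)=\frac{h(x)-\ell(p(x))}{V},$$

which is additive up to a constant. We require two properties.

(a) Every solution with p ∈ K has H ≥ −2.

(b) We know a solution with p ∈ o + P/2 and H ≤ 1.

A solution is *in the box* of the frame if p ∈ K[1] and H ≤ M.

Round the position of each input to the lattice of mesh δ/n along the axes of P. Sums of rounded positions are marked by a tilde, and they are in error by at most δ in the norm of K. At a node of a solution, let s be the position of the subtree below it and r the position of the remaining leaves, so that p = s + r. If the node is labeled g, its *state* is (g, s̃, r̃).

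For a set S of states, let X(S) be the set of solutions all of whose states are in S. It is generated by a program with a gate for each state. For instance, at a sum gate, (g, s̃₁+s̃₂, r̃) is formed from (g₁, s̃₁, r̃+s̃₂) and (g₂, s̃₂, r̃+s̃₁). One upward and one downward pass find, for each state, a solution of X(S) of least H in which that state occurs. Note that any state of a solution determines its rounded position p̃.

We call S a *table* for the frame if

- X(S) contains all solutions in the box, and
- every state of S occurs in a solution of X(S) with H ≤ M and p̃ ∈ K[1] + δP.

Any set with the first property can be pruned to a table. For a table, every solution of X(S) has p ∈ K.

**The first frame.** Let ε₀ = 1/(6RM). For this paragraph only, round positions with total error at most ε₀ in the maximum norm. Find a solution x₁ minimizing h(x) + 2R‖p̃(x) − p̃(x₀)‖∞. Then h(x₁) ≤ h(x₀) and ‖p̃(x₁) − p̃(x₀)‖∞ ≤ 1/2. Moreover, every solution with position within ε₀ of p(x₁) has height at least h(x₁) − 6Rε₀. Thus

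$$K_0=p(x_1)+[-\varepsilon_0,\varepsilon_0]^d,\qquad \ell_0\equiv h(x_1),\qquad V_0=1/M$$

is a frame, with o = p(x₁) and P = [−ε₀,ε₀]^d. Every solution in its box satisfies the two inequalities of Theorem 1. This frame has only polynomially many possible states, so we can compute a table for it.

### 3.2. Valleys and Concavity

The next lemma is an algorithmic relative of the Hyers–Ulam theorem on approximately convex functions [HU].

**Lemma 1** *Given a frame and a table S, in time polynomial in |S| and the size of the data we can find either a lowest solution in the box, or a concave piecewise linear function ψ: K[4] → [−3, M−4] with the following properties.*

*(i) ψ is O(1/β)-Lipschitz on K[5].*

*(ii) Every solution with p ∈ K[6] has H ≥ ψ(p) − η.*

*(iii) For every t ∈ K[7] we can find a solution with ‖p − t‖ ≤ η and H ≤ ψ(p) + η.*

**Proof:** Work in the coordinates of K, and define

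$$\mathrm{gap}(t,a)=\min_{x\in X(S)}\max\{\|\tilde p(x)-t\|,\ H(x)-a\}.$$

This function is nonnegative, 1-Lipschitz in the maximum norm, nonincreasing in a, and computable from the table.

Call a point (t,a) ∈ ρℤ^{d+1} *clear* if t ∈ K[3], −3 ≤ a ≤ M−1, and gap(t,a) ≥ ρ. By (a), all grid points over K[3] with a = −3 are clear. Let Q be the convex hull of the clear points and ψ its upper boundary. The domain of ψ contains K[4]. Using the least H for each rounded position, we decide which of two cases holds.

*Case 1: no x ∈ X(S) has (p̃(x), H(x)) ∈ Q.* By (b), ψ(t₁) ≤ 1 for some t₁ with ‖t₁‖ ≤ 1/2 + δ. For any t in the domain, t₁ − (t − t₁)/(8c) is also in the domain, and ψ ≥ −3 there. Concavity gives ψ(t) ≤ 1 + 32c = M − 4. Boundedness and concavity give (i).

A solution with p ∈ K[6] either has H > M, or lies in X(S) and has H > ψ(p̃). This gives (ii).

For (iii), take a grid position t′ within ρ of t, and the least multiple a of ρ exceeding ψ(t′). The point (t′,a) is not clear, and the solution attaining its gap satisfies (iii).

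*Case 2: Q contains such a point.* This point has gap zero. Write it as a convex combination of clear points q₁,…,q_m with m ≤ d+2. The normalized partial sums give points y₁ = q₁ and y_{i+1} ∈ [yᵢ, q_{i+1}], with gap(y_m) = 0.

Let γ = ρ/(d+1). The numbers min{gap(yᵢ), ρ} go from ρ to 0, so one step decreases them by at least γ. For that step, y_{i+1} has gap g₀ < ρ, while both ends of the segment [yᵢ, q_{i+1}] have gap at least g₀ + γ.

Let z attain the gap of y_{i+1}. Translate the segment so that y_{i+1} moves to (p(z), H(z)). This moves it horizontally by at most g₀ + δ and upward by at most g₀. The new segment lies over K[2], has heights at most M − 1 + ρ, and has ends of gap at least γ/2. This is our valley.

The higher end is at horizontal distance at least γ/4 from p(z), since otherwise z would make its gap too small. We can therefore write the segment as

$$(p(z),H(z))+\alpha\,(v,w),\qquad \alpha_-\le\alpha\le\alpha_+,$$

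with ‖v‖ = 1 and |w| = O(1/γ). Let ξ be a coordinate function, or its negative, with ξ(v) = 1. The map π(t) = t − ξ(t)v has a coordinate hyperplane as its range. For a solution x, put α_x = ξ(p(x) − p(z)).

Suppose x ∈ X(S) satisfies

$$\|\pi(p(x)-p(z))\|\le\gamma/20,\qquad H(x)-H(z)-w\alpha_x\le\gamma/20. \tag{1}$$

Then α_x is more than δ away from both α₋ and α₊. Otherwise an end would have gap at most γ/20 + (2+|w|)δ < γ/2.

Let D′ be the program of all x ∈ X(S) with ξ(p̃(x) − p(z)) ∈ [α₋, α₊]. It contains z, because z satisfies (1) with α_z = 0. Up to additive constants, give it the positions (20/γ)π(p) ∈ ℚ^{d−1} and the heights (20/γ)(H − wξ(p)).

To bound the positions of its inputs, represent p(x) − p(z) as follows. Each input contributes its rounding residue p(e) − p̃(e), and each output state receives one extra input contributing p̃ − p(z). By this and (a), D′ and z satisfy the hypotheses of Theorem 1 with R = O(1/γ²).

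By induction we obtain a lowest solution x of D′ satisfying (1). Membership in D′ gives α_x ∈ [α₋−δ, α₊+δ], and hence α_x ∈ (α₋+δ, α₊−δ). Together with (1), this puts x in the box.

Suppose y had p(y) = p(x) and h(y) < h(x). Then y would be in the box, hence in X(S), and hence in D′ because α_y = α_x. There it would have the same position as x and a smaller height, a contradiction. So x is lowest in the original program. □

### 3.3. Dividing a Concave Boundary

Suppose Lemma 1 returns ψ. Put Ψ = ℓ + Vψ and V′ = θV. Let W be the convex hull of the grid positions in K[7], so that K[8] ⊆ W ⊆ K[7].

On W, the function Ψ is the minimum of polynomially many affine *pieces* λ, each agreeing with Ψ on a full-dimensional subset of W. Say that λ is *a-close at t* if λ(t) ≤ Ψ(t) + a. The *section* of λ is the polytope of points of W at which λ is V′-close.

**Lemma 2** *Let K′ be the section of λ, with parallelepiped P′. Then β⁷P ⊆ P′ ⊆ cP, and (K′, λ, V′) is a frame whose box is contained in the old box. A table for it can be computed in polynomial time from the old table. If Lemma 1 returns a function for the new frame, then the corresponding Ψ′ and W′ satisfy*

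$$|\Psi'-\Psi|\le\beta^{40}V\quad\text{on }W'. \tag{2}$$

**Proof:** The convex function λ − Ψ vanishes somewhere on W, and it is O(V/β) on W by (i). So K′ contains a copy of W scaled by Ω(θβ). Together with K′ ⊆ K, this gives the bounds on P′.

Property (a) follows from (ii), and (b) follows from (iii) at the center of K′. The boxes are nested because λ + MV′ ≤ Ψ + (M+1)V′ ≤ ℓ + MV on K′.

For the table, take all new states whose two vectors lie within (c+1)δ, in the old norm, of those of an old state at the same gate. Then prune.

For (2), note that Ψ′ − Ψ = (Ψ′ − λ) + (λ − Ψ) is O(V′/β)-Lipschitz on K′[5] in the new norm. This uses (i) for the first term, and convexity and boundedness for the second.

Given t ∈ W′, the old (iii) supplies a solution within β^{43} of t in the new norm. By the new (ii), Ψ′ − Ψ ≤ 2ηV at its position. Similarly, the new (iii) and the old (ii) supply a position within η of t where Ψ′ − Ψ ≥ −2ηV. The Lipschitz bound now gives (2). □

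Sections overlap, and we cannot afford to lose a constant factor at each stage. The next lemma finds disjoint parts of them that lose almost no volume. Its first step adapts the economic cap covering of [ELR, BL]. Its second uses balls of random radius, as in [CKR].

**Lemma 3** *Let A ⊆ W be a Boolean combination of halfspaces. We can compute sections L₁,…,L_m, each meeting A, and assign some of the pieces to disjoint classes 1,…,m, so that the following holds. Define*

- *C(Lᵢ) as the set of t ∈ Lᵢ[7] at which all θV′-close pieces are in class i;*
- *A(Lᵢ) as the set of t ∈ Lᵢ[8] at which all β³V′-close pieces are in class i.*

*Then the sets C(Lᵢ) are disjoint, A(Lᵢ) ⊆ C(Lᵢ), and*

$$\mathrm{vol}\Big(A\setminus\bigcup_i A(L_i)\Big)+\sum_i\mathrm{vol}\big(C(L_i)\setminus A(L_i)\big)=O(\beta)\,\mathrm{vol}\Big(\bigcup_i L_i[1]\Big).$$

**Proof:** We select pieces λᵢ with sections Lᵢ. Let oᵢ and Pᵢ be the center and parallelepiped of Lᵢ, and let oscᵢ denote the maximum minus the minimum of a function on Lᵢ. Scan the pieces whose sections meet A. Select λ unless oscᵢ(λ − λᵢ) ≤ V′/8 for some λᵢ selected earlier.

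*Step 1: total volume.* We claim that a point t lies in O(1) of the sets oᵢ + Pᵢ/2.

Suppose it lies in those numbered i and j. The affine function λᵢ − λⱼ is at least −V′ on Lⱼ, and at most V′ at t. By symmetry about t, it lies in [−V′, 3V′] on t + Pⱼ/2 ⊆ Lⱼ. Hence oscⱼ(λᵢ − λⱼ) ≤ 8cV′.

It also follows that λᵢ − Ψ ≤ 4V′ on t + Pⱼ/2. Shrinking this set by a factor of 4 toward a zero of λᵢ − Ψ puts it inside Lᵢ. Thus Pⱼ ⊆ 8cPᵢ, and symmetrically Pᵢ ⊆ 8cPⱼ.

So, in the norm oscⱼ, the linear parts of all these λᵢ lie in a ball of radius O(V′), and by the selection rule they are Ω(V′) apart. This proves the claim, and hence

$$\sum_i\mathrm{vol}(L_i)=O(1)\,\mathrm{vol}\Big(\bigcup_i L_i[1]\Big). \tag{3}$$

*Step 2: the classes.* For a radius rᵢ ∈ [V′/8, V′/4], say that i *catches* λ if oscᵢ(λ − λᵢ) ≤ rᵢ. The class of a piece is the first i that catches it, if there is one. Every piece whose section meets A has a class.

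If i catches λ, and λ is V′/2-close at t ∈ W, then t ∈ Lᵢ. Otherwise, walk from a zero of λᵢ − Ψ toward t until λᵢ − Ψ reaches V′. The nonnegative convex function λ − Ψ has by then increased by at least 3V′/4, so it is at least that large at t.

Say that i *splits* t if it catches some, but not all, of the pieces that are β³V′-close at t. Such points t lie in Lᵢ. We show that for a suitable rᵢ they have volume O(β) vol(Lᵢ).

Use the coordinates of Lᵢ, and let φ = (λᵢ − Ψ)/V′, a convex function from Lᵢ to [0,1]. If λ is β³V′-close at t ∈ Lᵢ[2], then (λᵢ − λ)/V′ lies below φ and is within β³ of it at t. Its slope along a coordinate vector e is therefore confined to an interval of length (Δₑ(t) + 2β³)/β², where

$$\Delta_e(t)=\varphi(t+\beta^2e)-2\varphi(t)+\varphi(t-\beta^2e).$$

The function φ is 1/β-Lipschitz on Lᵢ[1]. The integral of Δₑ along any segment of Lᵢ[2] parallel to e thus telescopes to at most 2β³. Consequently, the spread of the numbers oscᵢ(λ − λᵢ)/V′, over the pieces β³V′-close at t, has integral O(β) vol(Lᵢ) over Lᵢ[2].

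A uniformly random rᵢ splits t with probability at most eight times this spread. Also, Lᵢ \ Lᵢ[2] has volume O(β) vol(Lᵢ). So a suitable rᵢ exists, and we find it by trying the polynomially many distinct thresholds.

*Step 3: conclusion.* Let Z consist of all split points and all the layers Lᵢ \ Lᵢ[8]. By (3), its volume is O(β) vol(⋃Lᵢ[1]).

Suppose t ∉ Z and a piece equal to Ψ at t has class i. Then all β³V′-close pieces at t have class i, and t ∈ Lᵢ[8], so t ∈ A(Lᵢ). This applies to every point of A \ Z for some i, and to every point of C(Lᵢ) \ Z for that i. Disjointness and the inclusions are immediate from the definitions, and the estimate follows. □

### 3.4. The Algorithm and the Size of Its Tables

At stage j we have a frame (Kⱼ, ℓⱼ, Vⱼ) with Vⱼ = θ^j V₀, and a table for it. We also have sets Aⱼ ⊆ Cⱼ ⊆ Kⱼ such that Aⱼ ⊆ Kⱼ[8] and

$$\mathrm{vol}(A_j)\ge(1-\sqrt\beta)\,\mathrm{vol}(C_j)>0. \tag{4}$$

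Initially C₀ = K₀ and A₀ = K₀[8]. From now on, subscripts refer to stages.

At stage T we return the solution in (b). By (a), no solution at its position is lower by more than 3V_T, so it is lowest by the choice of T. At a stage j < T we proceed as follows.

1. Apply Lemma 1. If it gives a solution, return it.
2. Apply Lemma 3 to Aⱼ. Call the resulting sections *candidates*.
3. For each candidate L, *mark* the solutions x generated by the table that have p̃(x) ∈ C(L) and H(x) ≤ ψ(p̃(x)) + θ²/10.
4. Put Eⱼ = δ(Kⱼ − Kⱼ). The *shadow* of L at a gate g is the union of the sets
$$\tilde s-\tilde r+2(T+2-j)E_j$$
over all states (g, s̃, r̃) of solutions marked for L. Let μ(L) be the sum, over all gates, of the volumes of its shadows.
5. Among the candidates for which A(L) and C(L) satisfy (4), choose one minimizing μ(L)/vol(C(L)). It gives the next frame, by Lemma 2. Set A_{j+1} = A(L), C_{j+1} = C(L) and μ_{j+1} = μ(L).

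The states of marked solutions are found from the least H through each state, so the solutions need not be listed. Since the boxes are nested, any returned solution satisfies Theorem 1. It remains to show that step 5 is possible and that the tables stay small.

**Lemma 4** *Every candidate L at stage j has L[1] ⊆ Cⱼ.*

**Proof:** This is clear for j = 0. Let j ≥ 1, t ∈ L[1] and τ ∈ L ∩ Aⱼ. Since L ⊆ Wⱼ ⊆ Kⱼ[7], it suffices to show that a piece λ of Ψ_{j−1} that is θVⱼ-close at t is β³Vⱼ-close at τ.

Let L be the section of λ′. By (2), |λ′ − Ψ_{j−1}| ≤ 2θVⱼ on L. The affine function a = λ − λ′ + 2θVⱼ therefore satisfies a ≥ λ − Ψ_{j−1} ≥ 0 on L, and a(t) ≤ 5θVⱼ. In its own norm, L contains the ball of radius β about t and has diameter at most 2c. Hence

$$a(\tau)\le 5\theta V_j(1+2c/\beta)\le\beta^3V_j .$$

□

The next lemma is where the exchange of subsolutions is used.

**Lemma 5** *At each stage and each gate, the shadows of different candidates are disjoint.*

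**Proof:** Suppose otherwise. Then there are solutions x and x′, marked for different candidates, with nodes labeled by the same gate at which

$$\|(s-r)-(s'-r')\|=O(T\delta).$$

Exchange the two subtrees. This gives solutions y and y′ with positions s + r′ and s′ + r, and with H(y) + H(y′) = H(x) + H(x′).

Let t = p̃(x), t′ = p̃(x′), and let u = (t + t′)/2 ∈ W. Both new positions are within O(Tδ) of u. Property (ii) holds for all solutions, whether or not the table generates them. Together with (i), it gives

$$2\psi(u)\le H(y)+H(y')+2\eta+O(T\delta/\beta)\le\psi(t)+\psi(t')+\theta^2 .$$

Let λ be a piece equal to Ψ at u. Then (λ − Ψ)(t) + (λ − Ψ)(t′) ≤ θ²V, and both terms are nonnegative. So λ is θV′-close at both t and t′, and it belongs to two different classes. This is a contradiction. □

**Lemma 6** *A solution x is marked at stage j for the chosen candidate K_{j+1} if either*

*(1) it is marked for some candidate at stage j+1, or*

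*(2) p(x) ∈ K_{j+3} and H_{j+3}(x) ≤ M.*

**Proof:** In both cases p(x) ∈ L[2] for some candidate L of stage j+1. In the first case this is because its rounded position at that stage lies in L[7]. In the second it is because K_{j+3} ⊆ K_{j+2}[7].

By inequality (2), applied once or twice, in both cases

$$h(x)\le\Psi_j(p(x))+\big(2\beta^{40}+(M+1)\theta^3\big)V_j\le\Psi_j(p(x))+\theta^2V_j/20 .$$

So x is in the box of stage j, and by (i) it meets the height condition for marking. The rounding error of stage j is at most δβ^{−14} in the norm of L. Hence its rounded position lies in L[1], which is contained in C_{j+1} by Lemma 4. □

**Proof of Theorem 1:** At any node, s̃ − r̃ differs from s − r by a vector of Eⱼ at stage j, and E_{j+1} ⊆ Eⱼ. By the first case of Lemma 6, every shadow at stage j+1 lies in the shadow of K_{j+1} at the same gate at stage j. Indeed, the coefficient 2(T+2−j) drops by 2, which pays for the change of rounding. With Lemma 5, the candidates of stage j therefore satisfy

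$$\sum_L\mu(L)\le\mu_j .$$

For j = 0 this holds with μ₀ equal to (O(nR))^d times the number of gates, since all shadows lie in a cube of side O(nR). Note that μ₀/vol(C₀) is polynomial.

By Lemmas 3 and 4 and by (4), the sets C(L) have total volume at least (1 − O(√β)) vol(Cⱼ). The sets C(L) \ A(L) have total volume O(β) vol(Cⱼ), so the candidates violating (4) account for only O(√β) vol(Cⱼ). Thus step 5 is possible, and

$$\frac{\mu_{j+1}}{\mathrm{vol}(C_{j+1})}\le\big(1+O(\sqrt\beta)\big)\frac{\mu_j}{\mathrm{vol}(C_j)} .$$

Since √β = 1/(c₀T), this ratio at most doubles over all the stages.

Now consider the table of stage j+3. A state is determined by its gate, its sum s̃ + r̃, and its difference s̃ − r̃. There are (O(n/δ))^d possible sums. Each state occurs in a solution to which the second case of Lemma 6 applies. Hence the lattice cell at its difference lies in the shadow of K_{j+1} at its gate.

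These cells have disjoint interiors. By Lemma 2, each has volume at least

$$\Omega\big((\delta\beta^{21}/n)^d\big)\,\mathrm{vol}(K_j).$$

Since C_{j+1} ⊆ Kⱼ, the number of states is at most a polynomial times μ_{j+1}/vol(C_{j+1}). This is a polynomial bound independent of j. The tables of stages 0, 1 and 2 are polynomial by Lemma 2.

Finally, the numbers remain short. In the coordinates and relative heights of one frame, the next frame is obtained from grid points by a bounded number of hull and intersection operations. Its coefficients therefore have O(log(1/β)) bits, and composing T changes of coordinates gives polynomially many bits.

There are at most T stages and at most one recursive call, which is in dimension d − 1 and has polynomial size. This completes the induction. □

## 4. An Undominated Menu for the Web Access Problem

In the WEB ACCESS PROBLEM of [PY], site i has a rational cost cᵢ ≥ 0, delay tᵢ ≥ 0 and quality qᵢ ∈ [0,1]. A set I of sites has cost Σ_{i∈I} cᵢ, delay max_{i∈I} tᵢ (zero if I is empty), and quality 1 − Π_{i∈I}(1 − qᵢ). Cost and delay are minimized, and quality is maximized.

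**Theorem 5** *In deterministic time polynomial in the input size and 1/ε, we can construct a family of Pareto-optimal sets of sites such that, for every set I, some member has no larger delay, no smaller quality, and at most 1+ε times the cost.*

**Proof:** Number the sites by nondecreasing delay, and scale the costs to integers. We produce one set for each possible delay τ and each budget B on the grid used in Corollary 3. Only sites with tᵢ ≤ τ are considered.

If one of these sites has qᵢ = 1 and cost at most (1+ε/3)B, return the cheapest such site alone, breaking ties by least index. This set is Pareto-optimal. Otherwise the sites with qᵢ = 1 exceed every budget we shall use, and we delete them.

Let N be a common denominator of the qᵢ. Distinct values of Σ_{i∈I} ln(1 − qᵢ) differ by at least N^{−n}. Put Y = 2^{n+1}(1 + Σcᵢ), compute an integer aᵢ within 1 of 6nYNⁿ ln(1 − qᵢ), and set

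$$h_i=a_i+3n\,(2^{n+1}c_i+2^i).$$

A gain in quality outweighs all the other terms. Between sets of equal quality, the sums of the aᵢ differ by at most n. So h orders the sets lexicographically: first by higher quality, then by lower cost, then by lower Σ_{i∈I} 2^i.

Apply Theorem 2 with d = 1, this objective h, and ε/3. A set dominating the answer would use only the sites considered, would meet the same budget, and would come earlier in this order. Hence the answer is Pareto-optimal.

Given I, take τ to be its delay, and B between its cost and 1 + ε/3 times its cost. The set produced for this pair is the required member. □
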